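# One-Shot Averaging for Distributed TD(λ) With Ill-Conditioned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that each run TD(λ) for $T$ steps along their own trajectory and then average their results once. Existing guarantees of a linear speedup depend on the smallest eigenvalue of the feature covariance. We determine what happens when nothing is assumed about this eigenvalue. With $d\ge2$ features, the worst-case mean squared value error is of order
$$\min\Big\{\frac{d}{NT},\frac1{\sqrt{NT}}\Big\}+\frac1{T^{2/3}}.$$
The first term is the minimax rate for the pooled data, so the speedup is linear up to about $\min\{dT^{-1/3},T^{1/3}\}$ agents and then stops. The second term is caused by Markov sampling. It persists under every nonincreasing stepsize schedule bounded by one, even if the agents average after every second step. Averaging after every step lowers it to $\tilde O(1/T)$.

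## 1 Introduction

Temporal difference (TD) learning with linear function approximation is a standard way to evaluate a policy when there are too many states to store one value for each. Its convergence was proved by Tsitsiklis and Van Roy (1997). When $N$ agents sample the same Markov chain independently, one hopes for a linear speedup: $T$ steps per agent should be worth $NT$ steps of a single agent.

Khodadadian et al. (2022) and Wang et al. (2024) obtained such a speedup by averaging the agents' parameters periodically. Liu and Olshevsky (2023) showed that one average at the end is enough for TD(0) with i.i.d. samples. Tian, Paschalidis and Olshevsky (2024) extended this "one-shot averaging" to TD(λ) with Markov sampling. Their bound is $\tilde O(1/(NT)+1/T^2)$, which suggests that about $T$ agents can be used and that Markov sampling costs little.

All of these results depend on the smallest eigenvalue $\omega$ of the feature covariance. In Tian et al., the stepsize is proportional to $1/\omega$ and the guarantee begins after order $\omega^{-2}$ steps. But $\omega\le1/d$ for $d$ normalized features, and two nearly collinear features make it arbitrarily small. We therefore ask how many agents one-shot averaging can use if nothing is assumed about $\omega$.

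For a single agent under Markov sampling, rates of order $\tilde O(T^{-1/2})$ without $\omega$ were proved by Bhandari et al. (2018) and Liu and Olshevsky (2021) with a projection step, and by Lee and Orabona (2026) for unprojected TD(0). With i.i.d. samples, faster rates without $\omega$ are known for least squares (Bach and Moulines, 2013) and for TD(0) (Kobeissi and Berthier, 2026). Markov sampling is known to bias constant-stepsize iterates (Nagaraj et al., 2020; Huo et al., 2022; Levin et al., 2025), but the general expansions of this bias involve the inverse of the mean update matrix. Iterate bias also limits local SGD (Glasgow et al., 2022), where it arises from a non-quadratic objective.

We answer the question with upper and lower bounds that match in $N$, $T$ and $d$, without logarithmic factors. To our knowledge, the upper bound is the first linear speedup under Markov sampling that is free of $\omega$. It needs no projection, and for one agent it improves the above rate for unmodified TD from $\tilde O(T^{-1/2})$ to $O(T^{-2/3})$ when $d\le T^{1/3}$. The lower bound shows that, in the worst case, one round of averaging is as good as $T/2$ evenly spaced rounds.

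## 2 Background

### 2.1 Markov Decision Process (MDP)

A fixed policy in a finite MDP induces a transition matrix $P$ on the state space $S$. We assume that $P$ is irreducible and aperiodic, with stationary distribution $\mu$. The transition from $s$ to $s'$ earns the reward $r(s,s')$, and the discount factor is $\gamma\in(0,1)$. We fix $\lambda\in[0,1]$ and write
$$g=1-\gamma,\qquad\beta=\gamma\lambda .$$

### 2.2 Value Function Approximation

Values are approximated by $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$. Let $\Sigma=\sum_s\mu(s)\phi(s)\phi(s)^\top$. We measure errors in the predicted values, using
$$\|v\|_\Sigma^2=v^\top\Sigma v=\sum_s\mu(s)\,(\phi(s)^\top v)^2 .$$
Unmarked norms are Euclidean or spectral.

The TD error is $\delta_{s,s'}(\theta)=r(s,s')+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta$. Let $(s_t^\circ)_{t\in\mathbb Z}$ be a stationary copy of the chain, independent of everything else, and let $\mathbb E^\circ$ integrate over this copy only. The stationary point $\theta^*$ of TD(λ) solves
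$$\mathbb E^\circ\Big[\delta_{s_0^\circ,s_1^\circ}(\theta^*)\sum_{k\ge0}\beta^k\phi(s^\circ_{-k})\Big]=0 .$$

**Assumption 2.1.** We have $\|\phi(s)\|\le1$, $|r(s,s')|\le R$ and $\|\theta^*\|\le R$. The matrix $\Sigma$ is invertible.

Invertibility only serves to make $\theta^*$ unique. The algorithm does not need to know $R$.

### 2.3 Distributed Model and Algorithm

The agents generate independent trajectories $s_0(i),s_1(i),\dots$ from arbitrary initial distributions. Agent $i$ keeps the trace $z_{0:t}(i)=\sum_{k=0}^t\beta^k\phi(s_{t-k}(i))$.

> **Algorithm 1** (TD(λ) with one-shot averaging)
> 1. Each agent sets $\theta_0(i)=0$.
> 2. For $t=0,\dots,T-1$, each agent executes $\theta_{t+1}(i)=\theta_t(i)+\alpha\,\delta_{s_t(i),s_{t+1}(i)}(\theta_t(i))\,z_{0:t}(i)$.
> 3. Return $\hat\theta=\frac1N\sum_{i=1}^N\frac1T\sum_{t=0}^{T-1}\theta_t(i)$.

This is the algorithm of Tian et al., except that the stepsize is constant and each agent reports its time average.

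Our lower bound covers a larger class. A *consensus protocol* starts from zero and executes
$$\theta_{t+1}(i)=\sum_{j=1}^NW_t(i,j)\Big[\theta_t(j)+\alpha_t\,\delta_{s_t(j),s_{t+1}(j)}(\theta_t(j))\,z_{0:t}(j)\Big].\tag{1}$$
Here the $W_t$ are doubly stochastic and $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$. The output $\hat\theta$ is a convex combination of the averages $\frac1N\sum_i\theta_t(i)$, $0\le t\le T$. The matrices, stepsizes and weights are deterministic.

Let $M=\lceil T^{2/3}\rceil$, and let $q_t=\operatorname{tr}(W_t)/N$ be the mean weight that an agent gives to itself. For $q\in(0,1]$, we call the protocol *$q$-local* if
$$\sum_{t\in I}q_t\ge q\,(|I|-M)\quad\text{for every interval }I\subseteq\{0,\dots,T-1\}.\tag{2}$$
Examples include:

- any protocol with at most $M$ rounds of communication, such as Algorithm 1 ($q=1$);
- periodic averaging with any period of at least two ($q=1/2$);
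- gossip at every step with self-weights at least $q$.

### 2.4 Markov Sampling and Mixing

**Assumption 2.2.** The number $\tau\ge1$ satisfies $\beta^\tau\le1/2$ and $\|P^k(s,\cdot)-\mu\|_1\le4\cdot2^{-k/\tau}$ for all $s$ and $k$.

One can take the larger of the usual mixing time and $1/(1-\beta)$.

Throughout, $T\ge2$ and logarithms have base two. The symbols $c$ and $C$ denote sufficiently small and sufficiently large universal constants, and $\lesssim$ hides a universal constant. We rescale the stepsize and the time by
$$a=\frac{\alpha}{1-\beta},\qquad h=\frac{a\tau}{g},\qquad\bar T=\frac{g^2T}{\tau},$$
and set $L=\lceil20\tau\log T\rceil$. We call the stepsize *admissible* if
$$1/\bar T\le h\le c/\log^3T .$$
Since $h\bar T=agT$, admissibility implies
$$\frac1T\le a\le\frac g{16},\qquad aL\le21\,hg\log T\le\frac12,\qquad\frac LT\le\frac1{2h\bar T}\le\frac12.\tag{3}$$

### 2.5 Convergence times for centralized TD(λ)

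Our baseline is a team of $n$ agents that average after every step, and so share one iterate $\theta_t$. The case $n=1$ is ordinary TD(λ). The proof is in Section 7.

**Lemma 2.1.** Under Assumptions 2.1 and 2.2, with an admissible constant stepsize,
$$\frac1T\sum_{t<T}\mathbb E\|\theta_t-\theta^*\|_\Sigma^2\lesssim R^2\Big(\frac1{h\bar T}+\frac hn\Big),\qquad\frac1T\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\|^2\lesssim a^2R^2 .$$

## 3 Main Result

The first theorem bounds the error of one-shot averaging.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 with an admissible stepsize satisfies
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\lesssim R^2\Big(\frac1{h\bar T}+h^2+\frac1N\min\Big\{h,\frac d{\bar T}\Big\}\Big).\tag{4}$$
Suppose $\bar T\ge C\log^9T$. Choose $h=\bar T^{-1/3}$ if $d\le\sqrt{N\bar T}$, and $h=\min\{\bar T^{-1/3},\sqrt{N/\bar T}\}$ otherwise. Then
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\lesssim R^2\Big(\min\Big\{\frac d{N\bar T},\frac1{\sqrt{N\bar T}}\Big\}+\frac1{\bar T^{2/3}}\Big).\tag{5}$$

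The second theorem shows that both terms are necessary.

**Theorem 3.2.** Fix any $\gamma$, $\lambda$ and $T$. Consider instances that satisfy Assumption 2.1 with $R=1$ and in which every row of $P^2$ equals $\mu$.

(a) There is one such instance, with 25 states and two features, on which every $q$-local protocol with any number of agents has
$$\mathbb E\|\hat\theta-\theta^*\|^2_\Sigma\ge c\,q^2\,T^{-2/3}.$$

(b) For every estimator that sees all $N$ trajectories, there is such an instance with at most $d$ features on which
$$\mathbb E\|\hat\theta-\theta^*\|^2_\Sigma\ge c\min\Big\{\frac d{NT},\frac1{\sqrt{NT}}\Big\}.$$

Thus, for fixed $\gamma,\lambda,\tau,q$, large $T$, and all $N\ge1$ and $d\ge2$, one-shot averaging has the optimal worst-case rate among $q$-local protocols. It matches the best use of the pooled data when $N\le\min\{dT^{-1/3},T^{1/3}\}$, and further agents gain at most a constant factor. In part (a) the instance is chosen before the protocol, so tuning the stepsizes to $\omega$ does not help. That instance has $\omega\asymp T^{-2/3}$, which puts $T$ below the starting time of the guarantee of Tian et al.

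The third theorem shows that the term $T^{-2/3}$ disappears if we give up locality, monotone stepsizes, or Markov sampling. Its ingredients are standard. In particular, part (b) uses data dropping (Nagaraj et al., 2020; Samsonov et al., 2024).

**Theorem 3.3.** Suppose Assumptions 2.1 and 2.2 hold and $\bar T\ge C\log^9T$. With a suitable stepsize, $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2/R^2$ is at most a universal constant times:

(a) $(N\bar T)^{-1/2}+(\log^3T)/\bar T$, if the agents average after every step;

(b) $(N\bar T/\log T)^{-1/2}+(\log T)/\bar T$, for one-shot averaging in which the parameters are updated only once every $L+1$ steps;

(c) $(Ng^2T)^{-1/2}+1/(g^2T)$, for one-shot averaging of TD(0) with i.i.d. stationary transitions.

So when $d$ is large, one-shot averaging of TD(0) can use order $T$ agents with i.i.d. samples, but only order $T^{1/3}$ along trajectories.

The proof of Theorem 3.1 splits each agent's error into a mean-zero part, whose variance is divided by $N$, and a remainder. The remainder is driven by the correlation between the current transition and the recent updates. We show that this driving term has size $O(a\tau)$ in a norm *dual* to the value norm. The mean dynamics turn it into a value error of size $O(h)$, and $\omega$ never appears.

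## 4 Proof of Theorem 3.1

By scaling we take $R=1$. We consider one agent and omit its index. Write
$$\Delta_t=\theta_t-\theta^*,\quad z_t=(1-\beta)z_{0:t},\quad\psi_t=\phi(s_t)-\gamma\phi(s_{t+1}),\quad\varepsilon_t=\delta_{s_t,s_{t+1}}(\theta^*).$$
Then $\|\Delta_0\|\le1$, $\|z_t\|\le1$, $\|\psi_t\|\le2$, $|\varepsilon_t|\le3$, and
$$\Delta_{t+1}=\Delta_t+ax_t,\qquad x_t=z_t(\varepsilon_t-\psi_t^\top\Delta_t).$$

A superscript $\circ$ denotes the same quantity at time zero of the stationary copy, with sums running over the infinite past. Let $A=\mathbb E^\circ[z^\circ\psi^{\circ\top}]$. By the definition of $\theta^*$, we have $\mathbb E^\circ[z^\circ\varepsilon^\circ]=0$.

Let $\mathbb E_u$ denote conditioning on $\mathcal F_u=\sigma(s_0,\dots,s_u)$. Both $\Delta_t$ and $x_{t-1}$ are $\mathcal F_t$-measurable. We also use
$$\rho_k=2^{-k/(4\tau)},\qquad v_t=\Delta_{t-L},\qquad\langle Y_t\rangle=\frac1T\sum_{t=L}^{T-1}\mathbb EY_t .$$
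Note that $\sum_k\rho_k\lesssim\tau$ and $\rho_L\le T^{-5}$. For a matrix $B$ with $d$ columns, put
$$Z_t(B)^2=(1-\beta)\sum_{k=0}^t\beta^k\|B\phi(s_{t-k})\|^2 .$$
Then $\|Bz_t\|\le Z_t(B)\le\|B\|$ and $\mathbb E^\circ Z^\circ(B)^2=\|B\Sigma^{1/2}\|_F^2$.

Finally, let $\|v\|_+^2=\|v\|_\Sigma^2+\|v\|^2/T$, with dual norm $\|\cdot\|_*$. It satisfies $\|v\|/\sqrt2\le\|v\|_*\le\sqrt T\|v\|$.

We state four lemmas and prove them after the theorem. The first adapts the covariance inequality of Ibragimov (1962) to eligibility traces.

**Lemma 4.1.** Let $0\le u\le t$. Let the matrix $B$, the vector $v$ and the function $f:S\times S\to\mathbb R$ be $\mathcal F_u$-measurable, and write $f_t=f(s_t,s_{t+1})$. Then
$$\big\|\mathbb E_u[Bz_tf_t]-\mathbb E^\circ[Bz^\circ f^\circ]\big\|\lesssim\rho_{t-u}\Big(\mathbb E_u[Z_t(B)^2f_t^2]+\mathbb E^\circ[Z^\circ(B)^2(f^\circ)^2]\Big)^{1/2}.\tag{6}$$
If $u=t-L$, then also
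$$\mathbb E_uZ_t(B)^2\lesssim\|B\Sigma^{1/2}\|_F^2+T^{-5}\|B\|^2,\qquad\mathbb E_u(\psi_t^\top v)^2\lesssim\|v\|_\Sigma^2+T^{-5}\|v\|^2.\tag{7}$$

**Lemma 4.2.** We have $v^\top Av\ge g\|v\|_\Sigma^2$ and $\|Av\|\le2\|v\|_\Sigma$. Suppose $a\le g/16$ and $y_{t+1}=(I-aA)y_t+a\zeta_t$ for $0\le t_0\le t<t_1\le T$. Then
$$\sum_{t=t_0}^{t_1-1}\|y_t\|_\Sigma^2\lesssim\frac{\|y_{t_0}\|^2}{ag}+\frac1{g^2}\sum_{t=t_0}^{t_1-1}\|\zeta_t\|_*^2.\tag{8}$$
Moreover, the matrices $B_n=a\Sigma^{1/2}\sum_{k<n}(I-aA)^k$, $0\le n<T$, satisfy
$$\|B_n\|^2\lesssim\frac{aT}g,\qquad\frac1T\sum_{n<T}\|B_n\Sigma^{1/2}\|_F^2\lesssim\min\Big\{\frac{aT}g,\frac d{g^2}\Big\}.\tag{9}$$

Define the noise
$$\nu_t(v)=z_t(\varepsilon_t-\psi_t^\top v)+Av,$$
so that $\Delta_{t+1}=(I-aA)\Delta_t+a\nu_t(\Delta_t)$. Applying (6) with $B=I$ gives, for $t\ge L$ and $\mathcal F_{t-L}$-measurable $v$,
$$\|\mathbb E_{t-L}\nu_t(v)\|\lesssim T^{-5}(1+\|v\|).\tag{10}$$
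From now on, let $\zeta_t=\mathbb E_{t-L}\nu_t(\Delta_t)$ for $t\ge L$. The next two lemmas assume an admissible stepsize.

**Lemma 4.3.** $\langle\|\zeta_t\|_*^2\rangle\lesssim a^2\tau^2$.

**Lemma 4.4.**
$$\mathbb E\Big\|\frac1T\sum_{t=L}^{T-1}B_{T-1-t}\big(\nu_t(\Delta_t)-\zeta_t\big)\Big\|^2\lesssim\min\Big\{h,\frac d{\bar T}\Big\}+\frac1{\bar T}+h^2 .$$

*Proof of Theorem 3.1.* Write $\Delta_t=y_t+y_t'$, where $y_t=\Delta_t$ and $y'_t=0$ for $t\le L$, and for $t\ge L$,
$$y_{t+1}=(I-aA)y_t+a\zeta_t,\qquad y'_{t+1}=(I-aA)y'_t+a\big(\nu_t(\Delta_t)-\zeta_t\big).$$
Let $\bar y$ and $\bar y'$ be the averages over $0\le t<T$.

Since $\|x_t\|\le3+2\|\Delta_t\|$ and $aL\le1/2$, we have
$$\|\Delta_t\|+\tfrac32\le\tfrac52(1+2a)^L\lesssim1\qquad(t\le L).\tag{11}$$
Convexity, (8), (11) and Lemma 4.3 give
$$\mathbb E\|\bar y\|_\Sigma^2\lesssim\frac LT+\frac1{agT}+\frac{a^2\tau^2}{g^2}\lesssim\frac1{h\bar T}+h^2 .$$

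Unrolling the second recursion shows that $\Sigma^{1/2}\bar y'$ is the vector bounded in Lemma 4.4. It has mean zero, and its copies at different agents are independent. Therefore
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le\frac2N\sum_i\mathbb E\|\bar y(i)\|_\Sigma^2+\frac2{N^2}\sum_i\mathbb E\|\bar y'(i)\|_\Sigma^2 ,$$
which proves (4). The two stated choices of $h$ lie in $[\bar T^{-1/2},\bar T^{-1/3}]$, so they are admissible. Substituting them gives (5). ∎

### 4.1 Proof of Lemma 4.1

Let $k=t-u$ and $j=\lfloor k/2\rfloor$. Split $z_t=z'+z''$, where $z'$ contains the terms with lags $0,\dots,j$. By Cauchy–Schwarz,
$$\|Bz'\|\le Z_t(B),\qquad\|Bz''\|\le\beta^{(j+1)/2}Z_t(B)\le\rho_kZ_t(B).$$
The same holds for the stationary copy. Hence the two contributions of $z''$ are bounded by the right side of (6).

Given $\mathcal F_u$, the vector $Y=Bz'f_t$ is a function of $(s_{t-j},\dots,s_{t+1})$. Let $Q$ be the conditional law of this segment and $Q^\circ$ its stationary law. Then
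$$\|Q-Q^\circ\|_1=\|P^{k-j}(s_u,\cdot)-\mu\|_1\le4\rho_k^2 .$$
Cauchy–Schwarz for the measure $|Q-Q^\circ|\le Q+Q^\circ$ gives
$$\Big\|\int Y\,d(Q-Q^\circ)\Big\|\le2\rho_k\Big(\int\|Y\|^2\,d(Q+Q^\circ)\Big)^{1/2},$$
and (6) follows.

Now let $u=t-L$. Each state at lag at most $L/2$ has conditional law within $4T^{-10}$ of $\mu$, and so does $s_{t+1}$. The larger lags have total weight at most $\beta^{L/2}\le T^{-10}$ in $Z_t(B)^2$. This proves (7). ∎

### 4.2 Proof of Lemma 4.2

The first inequality goes back to Tsitsiklis and Van Roy. Let $c_k=\mathbb E^\circ[(\phi(s_0^\circ)^\top v)(\phi(s_k^\circ)^\top v)]$, so that $c_k\le c_0=\|v\|_\Sigma^2$. Then
$$v^\top Av=(1-\beta)\Big(c_0-(\gamma-\beta)\sum_{k\ge1}\beta^{k-1}c_k\Big)\ge gc_0 .$$
Also $\|Av\|\le\mathbb E^\circ|\psi^{\circ\top}v|\le2\|v\|_\Sigma$.

Use these two facts and $2y^\top\zeta\le\frac g2\|y\|_+^2+\frac2g\|\zeta\|_*^2$ to get
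$$\begin{aligned}\|y_{t+1}\|^2&\le\|y_t\|^2-(2ag-8a^2)\|y_t\|_\Sigma^2+2ay_t^\top\zeta_t+2a^2\|\zeta_t\|^2\\&\le\Big(1+\frac1T\Big)\|y_t\|^2-ag\|y_t\|_\Sigma^2+\frac{3a}g\|\zeta_t\|_*^2 .\end{aligned}$$
Multiplying by $(1+1/T)^{-t-1}\in[1/e,1]$ and summing proves (8).

Taking $\zeta_t=0$ in (8) gives
$$\|B_nv\|^2\le a^2T\sum_{k<T}\|(I-aA)^kv\|_\Sigma^2\lesssim\frac{aT}g\|v\|^2 .$$
Since $\operatorname{tr}\Sigma\le1$, this also gives $\|B_n\Sigma^{1/2}\|_F^2\lesssim aT/g$.

Next take $y_0=0$ and $\zeta_t=\Sigma^{1/2}v$ for a unit vector $v$. Then $\|\zeta_t\|_*\le1$ and $\Sigma^{1/2}y_n=B_n\Sigma^{1/2}v$. So (8) gives $\sum_{n<T}\|B_n\Sigma^{1/2}v\|^2\lesssim T/g^2$. Summing over an orthonormal basis completes the proof of (9). ∎

### 4.3 Proof of Lemma 4.3

Lemma 2.1 with $n=1$ gives $\frac1T\sum_{t<T}\mathbb E\|x_t\|^2\lesssim1$, together with the first of the following bounds. The other two follow by summing the increments $ax_t$.
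$$\langle\|v_t\|_\Sigma^2\rangle\lesssim\frac1{h\bar T}+h,\qquad\langle\|\Delta_t-v_t\|^2\rangle\lesssim a^2L^2,\qquad\mathbb E\|v_t\|^2\lesssim T^2.\tag{12}$$

Since $\nu_t$ is affine,
$$\zeta_t=\mathbb E_{t-L}\nu_t(v_t)-a\sum_{k=0}^{L-1}\mathbb E_{t-L}\big[(z_t\psi_t^\top-A)x_{t-k-1}\big].\tag{13}$$
By (10) and (12), the dual norm of the first term has root mean square at most $CT^{-3}\lesssim a$.

For the $k$-th summand, fix $w$ with $\|w\|_+\le1$. Apply (6) with $u=t-k$, $B=w^\top$ and $f_t=\psi_t^\top x_{t-k-1}$:
$$\big|w^\top\mathbb E_{t-k}[(z_t\psi_t^\top-A)x_{t-k-1}]\big|\lesssim\rho_k\|x_{t-k-1}\|\big(\mathbb E_{t-k}Z_t(w^\top)^2+1\big)^{1/2}.$$
By (7), $\mathbb E_{t-L}Z_t(w^\top)^2\lesssim\|w\|_+^2\le1$. Take $\mathbb E_{t-L}$, apply Cauchy–Schwarz, and then take the supremum over $w$. This gives
$$\big\|\mathbb E_{t-L}[(z_t\psi_t^\top-A)x_{t-k-1}]\big\|_*\lesssim\rho_k\big(\mathbb E_{t-L}\|x_{t-k-1}\|^2\big)^{1/2}.$$
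Minkowski's inequality in (13) now yields $\langle\|\zeta_t\|_*^2\rangle^{1/2}\lesssim a+a\sum_k\rho_k\lesssim a\tau$. ∎

### 4.4 Proof of Lemma 4.4

At time $t$ abbreviate $B=B_{T-1-t}$, and put
$$Y_t=B\nu_t(v_t),\qquad Y_t'=B\big(\nu_t(\Delta_t)-\nu_t(v_t)\big).$$
Let $\tilde Y_t=Y_t-\mathbb E_{t-L}Y_t$, and define $\tilde Y'_t$ likewise. We must bound $\frac1T\sum_t(\tilde Y_t+\tilde Y'_t)$. In each of the two sequences, terms more than $L$ apart are orthogonal.

Since $\|Y'_t\|\le4\|B\|\,\|\Delta_t-v_t\|$, the bounds (9) and (12) give
$$\mathbb E\Big\|\frac1T\sum_t\tilde Y_t'\Big\|^2\lesssim\frac LT\cdot\frac{aT}g\cdot a^2L^2\lesssim h^3\log^3T\lesssim h^2 .$$

For the other sequence, let $f_t=\varepsilon_t-\psi_t^\top v_t$, so that $Y_t=Bz_tf_t-\mathbb E^\circ[Bz^\circ f^\circ]$. Define
$$b_t^2=\mathbb E[Z_t(B)^2f_t^2]+\mathbb E\,\mathbb E^\circ[Z^\circ(B)^2(f^\circ)^2].$$
Then $\mathbb E\|\tilde Y_t\|^2\lesssim b_t^2$. For $t-L\le u\le t$, inequality (6) gives
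$$\mathbb E\|\mathbb E_u\tilde Y_t\|^2\le\mathbb E\|\mathbb E_uY_t\|^2\lesssim\rho_{t-u}^2b_t^2 .$$
As $\tilde Y_s$ is $\mathcal F_{s+1}$-measurable, it follows that $|\mathbb E\tilde Y_s^\top\tilde Y_t|\lesssim\rho_{t-s-1}b_sb_t$ for $s<t$. Hence $\mathbb E\|\sum_t\tilde Y_t\|^2\lesssim\tau\sum_tb_t^2$.

We have $Z_t(B)^2f_t^2\le18Z_t(B)^2+2\|B\|^2(\psi_t^\top v_t)^2$, and likewise for the stationary copy. By (7) and (12),
$$b_t^2\lesssim\|B\Sigma^{1/2}\|_F^2+\|B\|^2\big(\mathbb E\|v_t\|_\Sigma^2+T^{-3}\big).$$
Using (9) and (12) once more,
$$\frac\tau{T^2}\sum_tb_t^2\lesssim\min\Big\{h,\frac d{\bar T}\Big\}+h\Big(\frac1{h\bar T}+h\Big).$$
Adding the bounds for the two sequences proves the lemma. ∎

## 5 Proof of Theorem 3.2

For part (a), we choose features that make the eligibility trace an i.i.d. sequence. The expected iterates then obey a closed recursion for every protocol.

Let $\eta=M^{-1/2}$. For each agent, let $(X_t,Y_t)$, $t\ge0$, be i.i.d. and uniform on the five points $\{(0,0)\}\cup\{-1,1\}^2$. Put $\xi_t=\frac14(X_t,\eta Y_t)^\top$ and $\xi_{-1}=0$. With $b=1+\gamma\beta$ and $e_2=(0,1)^\top$, define
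$$s_t=(\xi_{t-1},\xi_t),\qquad\phi(s_t)=\xi_t-\beta\xi_{t-1},\qquad r(s_t,s_{t+1})=b\,\xi_t^\top e_2+\tfrac12X_tX_{t+1}Y_{t+1}.$$

This chain has 25 states and is uniformly distributed after two steps. We have $\|\phi\|\le1$ and $|r|\le1$. The trace telescopes to $z_{0:t}=\xi_t$, and so does the stationary trace. Also
$$\psi_t=b\xi_t-\beta\xi_{t-1}-\gamma\xi_{t+1}.$$
Let $K=\mathbb E[\xi_t\xi_t^\top]=\frac1{20}\operatorname{diag}(1,\eta^2)$. The stationary mean of the update direction at $\theta$ is $bK(e_2-\theta)$. Thus $\theta^*=e_2$, while $\Sigma=(1+\beta^2)K$.

Let $u_t(i)=1-e_2^\top\mathbb E\theta_t(i)$ and $u_t=\frac1N\sum_iu_t(i)$. The following lemma is proved after the theorem.

**Lemma 5.1.** For every consensus protocol, $u_t\ge0$ and, with $q_{-1}=0$,
$$u_{t+1}\ge\Big(1-\frac{\alpha_t}{10M}\Big)u_t+\frac\eta{200}\,\alpha_t^2q_{t-1}.$$

*Proof of Theorem 3.2.* (a) We show that $u_n\ge q/300$ for every $n\le T$. Either the steps are too small to remove the initial error, or they are large enough to create a bias of the same sign.

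If $\sum_{t<n}\alpha_t\le3M$, then $u_0=1$ and Lemma 5.1 give $u_n\ge7/10$.

Otherwise, let $m$ be the largest index with $\sum_{t=m}^{n-1}\alpha_t\ge2M$. This sum is less than $2M+1\le3M$, so $m\ge1$. Unrolling Lemma 5.1 from time $m$ gives
$$u_n\ge\frac7{10}\cdot\frac\eta{200}\sum_{t=m}^{n-1}\alpha_t^2q_{t-1}.$$
By (2), the partial sums of $q_{t-1}$ starting at $t=m$ dominate those of $q\mathbf 1\{t\ge m+M\}$. Since $\alpha_t^2$ is nonincreasing, summation by parts and then Cauchy–Schwarz give
$$\sum_{t=m}^{n-1}\alpha_t^2q_{t-1}\ge q\sum_{t=m+M}^{n-1}\alpha_t^2\ge\frac qT\Big(\sum_{t=m+M}^{n-1}\alpha_t\Big)^2\ge\frac{qM^2}T .$$
As $\eta M^2=M^{3/2}\ge T$, we obtain $u_n\ge q/300$.

The same bound holds for every convex combination of the $u_n$. Since $\Sigma$ is diagonal, Jensen's inequality gives
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge\frac{\eta^2}{20}\Big(\frac q{300}\Big)^2\ge c\,q^2T^{-2/3}.$$

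(b) This is the standard argument of Assouad (see Tsybakov, 2009). Let
$$n=N(T+1),\qquad k=\min\{d,\lfloor\sqrt n\rfloor\},\qquad\epsilon^2=\frac{k}{8n}.$$
For $\sigma\in\{-1,1\}^k$, let the states be i.i.d. triples $(j,X,Y)$. Here $j$ is uniform on $\{1,\dots,k\}$, the sign $Y$ has conditional mean $\epsilon\sigma_j$, and $X$ is an independent uniform sign. The feature is $Xe_j\in\mathbb R^k$, and the reward on leaving the state is $XY$.

The features are centered and independent over time. Hence $\Sigma=I/k$ and $\theta^*=\epsilon\sigma$ for all $\gamma$ and $\lambda$, and $\|\theta^*\|\le1$.

Flipping one $\sigma_j$ changes the law of the $n$ observed states by a Kullback–Leibler divergence of at most $4n\epsilon^2/k=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniformly random $\sigma$, the sign of $\hat\theta_j$ is wrong with probability at least $1/4$. The average of $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$ over $\sigma$ is therefore at least $\epsilon^2/4=k/(32n)$, which proves the claim. ∎

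### 5.1 Proof of Lemma 5.1

Fix an agent $j$, omit its index, and let $m_t=\mathbb E\theta_t$. Put $\ell_t=\alpha_{t-1}W_{t-1}(j,j)$, with $\ell_0=0$.

For $t\ge1$, the agent's own variable $\xi_t$ enters $\theta_t$ only through that agent's last update. Thus
$$\theta_t=U_t+\ell_t\,\xi_{t-1}\big(\gamma\,\xi_t^\top\theta_{t-1}+\tfrac12X_{t-1}X_tY_t\big),\tag{14}$$
where $(U_t,\xi_{t-1},\theta_{t-1})$ is independent of $\xi_t$.

All moments of $(X,Y)$ of odd total degree vanish, and
$$\mathbb E[XY]=0,\qquad\mathbb E[\xi X]=\frac15\begin{pmatrix}1\\0\end{pmatrix},\qquad\mathbb E[\xi\xi^\top XY]=\frac\eta{20}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Substituting these into (14) gives $\mathbb EU_t=m_t$ and $\mathbb E[\|\xi_t\|^2\theta_t]=(\operatorname{tr}K)m_t$. It also gives
$$\mathbb E[\xi_t\xi_t^\top\theta_t]=Km_t+\frac{\ell_t\eta}{200}e_2,\qquad\mathbb E[\xi_t\xi_{t-1}^\top\theta_t]=\ell_t\gamma(\operatorname{tr}K)Km_{t-1}.$$
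The last three identities hold trivially at $t=0$, where terms containing $\ell_0$ are read as zero.

Moreover, $\mathbb E[\xi_t\xi_{t+1}^\top\theta_t]=0$ and $\mathbb E[\xi_tr(s_t,s_{t+1})]=bKe_2$. The second coordinate of the expected update direction is therefore exactly
$$\frac{b\eta^2}{20}u_t(j)-\ell_t\Big[\frac{b\eta}{200}-\gamma\beta(\operatorname{tr}K)\frac{\eta^2}{20}\big(1-u_{t-1}(j)\big)\Big].$$

Suppose inductively that $u_s(i)\ge0$ for all $i$ and all $s\le t$. Since $\operatorname{tr}K\le1/10$ and $\eta\le1$, the bracket is at least $(b-\gamma\beta)\eta/200=\eta/200$. Using $b\le2$ and $\alpha_{t-1}\ge\alpha_t$ in (1), we get
$$u_{t+1}(i)\ge\sum_jW_t(i,j)\Big[\Big(1-\frac{\alpha_t}{10M}\Big)u_t(j)+\frac\eta{200}\alpha_t^2W_{t-1}(j,j)\Big],$$
where $W_{-1}=0$. The right side is nonnegative, which closes the induction. Averaging over $i$ proves the lemma, because the columns of $W_t$ sum to one. ∎

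## 6 Proof of Theorem 3.3

Take $R=1$.

(a) Apply Lemma 2.1 with $n=N$ and $h=\min\{\sqrt{N/\bar T},c/\log^3T\}$, and use convexity.

(b) Each agent maintains its trace at every step, but updates its parameter only at the times $t_j=j(L+1)-1$, for $1\le j\le J=\lfloor T/(L+1)\rfloor$. It reports the average of the $J$ parameters held just before these updates. Let $w_j$ be the error of the $j$-th of them, which is $\mathcal F_{t_j-L}$-measurable.

For $1/T\le a\le cg$, the bounds (7) and (10) and Lemma 4.2 give
$$\mathbb E\|w_{j+1}\|^2\le(1+CT^{-5})\mathbb E\|w_j\|^2-ag\,\mathbb E\|w_j\|_\Sigma^2+Ca^2 .$$
Hence $\mathbb E\|w_j\|^2\lesssim T$ and $\frac1J\sum_j\mathbb E\|w_j\|_\Sigma^2\lesssim\frac1{agJ}+\frac ag$.

By (10), the means $\mathbb Ew_j$ follow the recursion of Lemma 4.2 with inputs of dual norm $O(T^{-4})$. So $\frac1J\sum_j\|\mathbb Ew_j\|_\Sigma^2\lesssim1/(agJ)$. Independence of the agents then gives
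$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\frac1{agJ}+\frac a{gN}.$$
Choose $a=\min\{cg,\sqrt{N/J}\}$ and note that $g^2J\gtrsim\bar T/\log T$.

(c) With i.i.d. stationary transitions and $\lambda=0$, the argument for (b) applies with an update at every step, with $J=T$ and no $T^{-5}$ terms. ∎

## 7 Proof of Lemma 2.1

We compare each iterate with the one $L$ steps earlier, as in Bhandari et al. (2018) and Srikant and Ying (2019), but keep the resulting errors in the norm $\|\cdot\|_\Sigma$.

We use the notation of Section 4, with $R=1$. Now $\mathcal F_t$ contains the histories of all $n$ agents, and $x_t$ is the average of their update directions. The proof uses only Lemmas 4.1 and 4.2 and the bounds (10) and (11). These remain valid here, and none of them relies on Lemma 2.1. Put
$$X^2=\frac1T\sum_{t<T}\mathbb E\|x_t\|^2,\qquad V^2=\langle\|v_t\|_\Sigma^2\rangle,\qquad E=T^{-5}+a^2L^2X^2 .$$
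These are finite because $T$ and $S$ are finite. Summing increments gives $\mathbb E\|v_t\|^2\le2+2a^2T^2X^2$, and hence
$$\langle\|\Delta_t-v_t\|^2\rangle\le E,\qquad T^{-5}(1+\mathbb E\|v_t\|^2)\lesssim E.\tag{15}$$
By (7), each agent satisfies
$$\langle(z_t^\top v_t)^2+(\psi_t^\top v_t)^2\rangle\lesssim V^2+E.\tag{16}$$

Let $\chi_t$ be the average of $z_t\varepsilon_t$ over the agents. For $t\ge L$, its mean has norm $O(T^{-5})$ by (10). Independence of the agents and (6) then give, for $0\le k\le L$,
$$\mathbb E\|\chi_t\|^2\lesssim\frac1n+T^{-10},\qquad\mathbb E\|\mathbb E_{t-k}\chi_t\|^2\lesssim\frac{\rho_k^2}n+T^{-10}.\tag{17}$$
From (11) and (15)–(17), we get $X^2\lesssim L/T+1/n+V^2+E$. Since $aL$ is at most a small constant, the term $a^2L^2X^2$ can be absorbed on the left:
$$X^2\lesssim\frac LT+\frac1n+V^2.\tag{18}$$

Next, sum $\|\Delta_{t+1}\|^2-\|\Delta_t\|^2=2a\Delta_t^\top x_t+a^2\|x_t\|^2$ over $L\le t<T$ and use (11). This gives
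$$-\langle\Delta_t^\top x_t\rangle\lesssim\frac1{aT}+aX^2.\tag{19}$$
The quantity $\Delta_t^\top x_t$ is the average over agents of $I_1+I_2+I_3$, where
$$\begin{aligned}I_1&=v_t^\top z_t(\varepsilon_t-\psi_t^\top v_t),\\I_2&=(\Delta_t-v_t)^\top\chi_t,\\I_3&=(z_t^\top v_t)(\psi_t^\top v_t)-(z_t^\top\Delta_t)(\psi_t^\top\Delta_t).\end{aligned}$$

For the first term, (10), (15) and Lemma 4.2 give $\langle I_1\rangle\le-gV^2+CE$.

For the second term, $\mathbb EI_2=a\sum_{k<L}\mathbb E[x_{t-k-1}^\top\mathbb E_{t-k}\chi_t]$. By (17),
$$\langle I_2\rangle\lesssim aX\Big(\frac\tau{\sqrt n}+LT^{-5}\Big)\lesssim a\tau\Big(\frac1n+X^2\Big)+E .$$

For the third term,
$$|I_3|\le2\|\Delta_t-v_t\|\big(|z_t^\top v_t|+|\psi_t^\top v_t|\big)+2\|\Delta_t-v_t\|^2 .$$
Young's inequality with (15) and (16) gives $\langle|I_3|\rangle\le gV^2/2+CE/g$.

Substitute these three bounds into (19) and divide by $g$:
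$$V^2\lesssim\frac1{h\bar T}+\frac hn+hX^2+\frac E{g^2}.$$
By (3) and admissibility, $a^2L^2/g^2\lesssim h^2\log^2T\lesssim h$ and $T^{-5}/g^2\le1/(h\bar T)$. So the last term is dominated by the others. Now insert (18). Since $h$ is at most a small constant, the term $hV^2$ can be absorbed, and we obtain
$$V^2\lesssim\frac1{h\bar T}+\frac hn,\qquad X^2\lesssim\frac1{h\bar T}+\frac1n\lesssim1 .$$
The bound on $X^2$ is the second claim of the lemma. For the first claim, (11) and (15) give
$$\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|_\Sigma^2\lesssim\frac LT+V^2+E\lesssim\frac1{h\bar T}+\frac hn .\qquad∎$$

## 8 Conclusions

One-shot averaging gives TD(λ) a linear speedup without any assumption on the conditioning of the features, but under Markov sampling only down to an error of order $T^{-2/3}$. At that point more agents do not help in the worst case, and neither does averaging after every second step. Our bounds match in $N$, $T$ and $d$ when $\gamma$, $\lambda$ and $\tau$ are fixed. Whether the dependence of (5) on the mixing time and the discount factor is also optimal remains open.
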